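# Oriented Trees Are Universal for Promise Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For digraphs $S\to T$, the promise problem $\mathrm{PCSP}(S,T)$ is to distinguish the digraphs that map homomorphically to $S$ from those that do not even map to $T$. We prove that every non-trivial promise constraint satisfaction problem with a finite template is logspace equivalent to such a problem in which $S$ and $T$ are orientations of trees. The construction preserves all height-one conditions whose identities have the same variables on both sides. We also construct a single triad $T^*$ (an oriented tree with three leaves) such that every finite-template promise CSP is equivalent, under polynomial-time Turing reductions, to $\mathrm{PCSP}(S,T^*)$ for some triad $S$. Earlier reductions of this kind produce digraphs with cycles. It follows that the promise analogue of Bulín's conjecture, that easy trees cannot count, is false. It also follows that it is undecidable whether a pair of trees has a weak near-unanimity polymorphism.

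## 1 Introduction

The *constraint satisfaction problem* $\mathrm{CSP}(A)$ of a finite relational structure $A$ asks whether a given structure $X$ has a homomorphism to $A$, written $X\to A$. If $A\to B$, the *promise* problem $\mathrm{PCSP}(A,B)$ is to accept when $X\to A$ and to reject when $X\not\to B$. Thus $\mathrm{CSP}(A)=\mathrm{PCSP}(A,A)$, and $\mathrm{PCSP}(K_3,K_n)$ is approximate graph coloring. Every finite-domain CSP is in P or NP-complete [8, 20], and much of the algebraic theory behind this result extends to promise problems [2].

A recurring question is how simple the templates can be made without losing any of the difficulty of the general problem. Digraphs are known to suffice. Orientations of finite trees, which we call *trees*, have been studied in the expectation that they are a much tamer class. We show that for promise problems they are not.

### 1.1 Computational Complexity

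Every oriented path has a tractable CSP, while some trees have an NP-complete one [13]. There are even NP-complete *triads* [15], that is, trees with exactly three leaves. Barto, Kozik, Maróti, and Niven [4] classified the so-called special triads. This was extended to special *polyads* [1], where a polyad is a tree with at most one vertex of degree greater than two, and then to special trees [9]. By an exhaustive computation, Bodirsky, Bulín, Starke, and Wernthaler [6] showed that the smallest NP-hard trees have 20 vertices and the smallest NP-hard triads have 22 (assuming $\mathrm P\ne\mathrm{NP}$). They also suggested that classification problems may be easier for trees than for digraphs.

For digraphs there is no such hope. Feder and Vardi [12] proved that every CSP is polynomial-time equivalent to the CSP of a digraph. Bulín, Delić, Jackson, and Niven [10] obtained logspace equivalence and preserved most polymorphism conditions. Brakensiek and Guruswami [7] proved that every promise CSP is polynomial-time equivalent to that of a pair of digraphs. These constructions retain the cycles of the original structure, and we know of no earlier result of this kind for trees. See Table 1.

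| authors | problems | templates | equivalence |
|---|---|---|---|
| Feder, Vardi [12] | CSPs | digraphs | polynomial time |
| Bulín, Delić, Jackson, Niven [10] | CSPs | digraphs | logspace |
| Brakensiek, Guruswami [7] | PCSPs | pairs of digraphs | polynomial time |
| Theorem 15 | PCSPs | a triad and a polyad | logspace |
| Theorem 18 | PCSPs | a triad and a fixed triad | polynomial-time Turing |

*Table 1: Classes of templates that capture all non-trivial finite-template problems.*

### 1.2 Descriptive Complexity

Let $\mathrm{3Lin}_p$ be the structure on $\mathbb Z_p$ with the relation $x+y+z=0$ and all singletons. A structure has the *ability to count* if it pp-constructs $\mathrm{3Lin}_p$ for some prime $p$. A structure lacks this ability exactly if it has *bounded width* [3], which is equivalent to solvability in Datalog and to bounded treewidth duality [12].

Hell, Nešetřil, and Zhu [16] asked whether some tractable tree fails to have bounded treewidth duality. Bulín [9] conjectured that there is none (assuming $\mathrm P\neq\mathrm{NP}$), and proved this for special trees. It was verified for all trees with at most 20 vertices in [6]. Our results concern pairs of different trees and do not decide this conjecture. They show that it fails once a promise is allowed.

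### 1.3 Contributions

All templates in this article are finite. We obtain the following results.

1. Every non-trivial promise CSP is logspace equivalent to $\mathrm{PCSP}(S,T)$ for a triad $S$ and a polyad $T$. The two templates satisfy the same *regular* height-one conditions, meaning those whose identities have the same variables on both sides (Theorem 15).
2. There is one triad $T^*$ such that every promise CSP is polynomial-time Turing equivalent to $\mathrm{PCSP}(S,T^*)$ for a triad $S$ that can be computed from the template (Theorem 18).

So classifying all promise CSPs up to polynomial time amounts to classifying the triads that map to $T^*$. Triads cannot be replaced by paths on either side unless $\mathrm P=\mathrm{NP}$, because paths are tractable. We also derive three consequences that need no complexity-theoretic assumptions.

3. There are trees $S\to T$ such that some digraph $H$ with $S\to H\to T$ is tractable, but every such digraph has the ability to count (Corollary 16).
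4. It is undecidable whether a pair of trees has a weak near-unanimity polymorphism (Corollary 17). For a single tree, this is the condition that was decided by computer in [6].
5. There is a triad $S$ such that $\mathrm{PCSP}(S,T^*)$ is in P but does not have bounded width (Corollary 19).

The idea is to regard the elements of a structure as pebbles on a tree. A relation becomes a schedule in which the pebbles take turns passing through the branching vertex, so no cycles are needed. The difficulty is that an instance can also join two variables by a path that merely bounds their distance. Such constraints have no counterpart in the original problem. We make $S$ so much longer than $T$ that each of them is either vacuous in $T$ or amounts to a set of equalities.

### 1.4 Outline of the Article

Section 2 fixes notation. Section 3 contains the facts about pebbles that we need. In Section 4 we turn a template that can be laid out on trees into a pair of trees. Sections 5 and 6 apply this construction to prove the two main theorems, and Section 7 lists open problems.

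## 2 Trees, Templates, Polymorphisms

Structures are finite and have finite relational signatures. We use the same letter for a structure and its domain, and write $[n]=\{1,\dots,n\}$. Walks and distances in a digraph refer to the underlying undirected graph. The *legs* of a triad are the three paths from its branching vertex to the leaves. A *level function* on a digraph is an integer-valued function that increases by one along every edge. A connected digraph that has one is *balanced*, and its *height* is the difference between the largest and the smallest level.

A *template* is a pair $(A,B)$ with $A\to B$. It is *non-trivial* if some instance has no homomorphism to $B$. For the given template $(A,B)$ in Theorems 15 and 18 we follow the usual convention that the signature and all relations of $A$ are nonempty. A Turing reduction has to be correct however the oracle answers queries that violate the promise.

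A *$k$-strategy* from $X$ to $A$ is a nonempty family of partial homomorphisms with domains of size at most $k$, closed under restriction, in which every member with a smaller domain extends to any further element. A template $(A,B)$ has *bounded width* if, for some $k$, every $X$ with a $k$-strategy to $A$ maps to $B$.

### 2.1 Polymorphisms

For a finite nonempty set $U$, let $\mathcal M(U)$ be the set of homomorphisms $A^U\to B$. These are the *polymorphisms* of $(A,B)$, and we write $\mathcal M=\mathrm{Pol}(A,B)$. For $f\in\mathcal M(U)$ and $p\colon U\to V$, the *minor* $f^p\in\mathcal M(V)$ is given by $f^p(\lambda)=f(\lambda\circ p)$.

A *height-one condition* is a finite set of identities $f(x_{i_1},\dots,x_{i_k})\approx g(x_{j_1},\dots,x_{j_l})$. It is *regular* if in each identity the same variables occur on both sides. An example is the *weak near-unanimity* (wnu) condition
$$f(y,x,\dots,x)\approx f(x,y,x,\dots,x)\approx\dots\approx f(x,\dots,x,y).$$
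A template satisfies a condition if some of its polymorphisms do. A map between sets of polymorphisms that preserves arities and minors is *minor-preserving*. Such a map preserves all height-one conditions.

**Theorem 1** ([2]). *If there is a minor-preserving map $\mathrm{Pol}(A,B)\to\mathrm{Pol}(C,D)$, then $\mathrm{PCSP}(C,D)$ reduces to $\mathrm{PCSP}(A,B)$ in logspace.*

We use the following special case of pp-constructions. A template $(C,D)$ *simulates* $(A,B)$ if there are maps $\iota\colon A\to C$ and $\kappa\colon D\to B$, and a primitive positive formula $\phi_R$ for each symbol $R$ of $A$, such that
$$\iota(R^A)\subseteq\phi_R^C\qquad\text{and}\qquad\kappa(\phi_R^D)\subseteq R^B.$$
Replacing each constraint by its formula then reduces $\mathrm{PCSP}(A,B)$ to $\mathrm{PCSP}(C,D)$ in logspace. Composition with $\iota$ and $\kappa$ is a minor-preserving map $\mathrm{Pol}(C,D)\to\mathrm{Pol}(A,B)$.

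### 2.2 Arc Consistency and Labellings

For binary constraints, the *arc-consistency procedure* keeps a list $L(x)$ of candidate values for each element $x$ of the instance. It deletes a value whenever some constraint gives it no partner in the list at the other end. It runs in polynomial time, and never deletes a value used by a homomorphism that respects the initial lists.

The next definition equips arc-consistent lists with polymorphisms. The same idea underlies the arc-consistency reductions of Dalmau and Opršal [11].

**Definition 2.** Let $X,H$ be digraphs and let $\mathcal M=\mathrm{Pol}(C,D)$. An *$\mathcal M$-labelling of $X$ over $H$* assigns to every vertex or edge $z$ of $X$ a nonempty set $U_z$ of vertices or edges of $H$, respectively, and some $f_z\in\mathcal M(U_z)$. If $x$ is the tail of an edge $\varepsilon$, and $p$ sends edges of $H$ to their tails, then we require
$$p(U_\varepsilon)=U_x\qquad\text{and}\qquad f_\varepsilon^{\,p}=f_x.$$
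The same is required for heads.

A homomorphism $X\to H$ gives a labelling in which all sets are singletons and all $f_z$ are one fixed homomorphism $C\to D$.

**Lemma 3.** *Suppose that every digraph with a $\mathrm{Pol}(C,D)$-labelling over $S$ maps to $T$. Then $(S,T)$ is a template, and it satisfies every regular height-one condition satisfied by $(C,D)$.*

*Proof.* The identity of $S$ gives a labelling, so $S\to T$. Let $\Sigma$ be a regular condition, and interpret its symbols by polymorphisms of $(C,D)$ that satisfy it. Let $X$ be the indicator digraph: take a copy of $S^n$ for each $n$-ary symbol $f$, and identify vertices as prescribed by $\Sigma$. Label a tuple $s\colon[n]\to S$ in the copy for $f$ by its set of entries and by $f^s$. Identified tuples have the same entries, as $\Sigma$ is regular, and give the same minor, as $\Sigma$ is satisfied. Label each edge in the same way, using any tuple of edges that represents it. Hence $X\to T$, and this homomorphism consists of polymorphisms satisfying $\Sigma$. ∎

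## 3 Moving Pebbles on a Triad

We start with the familiar fact that three stacks suffice for sorting. Let $Y_n$ be the triad with branching vertex $c$ and further vertices $(i,d)$ for $i\in[3]$ and $d\in[n]$. Its edges are $(i,d-1)\to(i,d)$, where $(i,0)=c$. We identify $d\in[n]$ with $(1,d)$. The following seven partial functions on $Y_n$ are called *moves*.

- $\mathrm{push}_i$ sends $(i,d)$ to $(i,d+1)$ for $0\le d<n$, and fixes $(j,d)$ for $j\neq i$ and $d\ge1$.
- $\mathrm{pop}_i$ is the inverse of $\mathrm{push}_i$.
- $\mathrm{merge}$ is the extension of $\mathrm{pop}_1$ by $c\mapsto c$.

**Lemma 4.** *If $k+l\le n$, then for every $\pi\colon[k]\to[l]$ there is a sequence of moves whose composition is defined on $[k]$ and agrees with $\pi$ there.*

*Proof.* Extend $\pi$ to a surjection $[k+l]\to[l]$ and put a pebble on each element of $[k+l]$. View the legs as stacks with their tops next to $c$. Then $\mathrm{pop}_i$ followed by $\mathrm{push}_j$ transfers the top pebble of stack $i$ to stack $j$.

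Any order on stack 1 can be reached. First move everything to stack 2. Then repeatedly uncover the pebble that is needed next, by transfers between stacks 2 and 3, and move it to stack 1. If two pebbles have the same image under $\pi$, bring them to the top of stack 1 and fuse them by $\mathrm{pop}_1,\mathrm{merge},\mathrm{push}_1$. When $l$ pebbles remain, put them in the right order. ∎

A *lazy walk* is a sequence of vertices in which consecutive terms are equal or adjacent. Two lazy walks $w,w'$ of the same length *collide* if, for some $t$, either $w(t)=w'(t)$, or both $w(t)=w'(t+1)$ and $w(t+1)=w'(t)$.

**Lemma 5.** *Let $Z$ be a triad, let $U\subseteq Z$, and let $\pi\colon U\to Z$. Suppose that every leg has at least $2|U|$ edges. Then there are lazy walks $w_u$ from $u$ to $\pi(u)$, all of the same length, such that $w_u$ and $w_v$ do not collide if $\pi(u)\ne\pi(v)$.*

*Proof.* Pebbles on $U$ can be brought to the first $|U|$ vertices of leg 1 without collisions. To do so, push those on leg 1 to its far end, bring in the others one at a time, nearest first, and slide all of them back. Now apply Lemma 4, and finally perform the same preparation for $\pi(U)$ in reverse. No move uses an edge in both directions, and pebbles that meet stay together. ∎

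From now on a unary relation $U$ is identified with the binary relation $\{(u,u)\mid u\in U\}$. A binary relation is *rectangular* if it is a union of *blocks* $P_i\times Q_i$, where the $P_i$ are pairwise disjoint and so are the $Q_i$. Graphs of partial functions and their converses are rectangular.

**Definition 6.** For a tree $Y$, let $Y^\circ$ consist of the edges of $Y$ and all pairs $(y,y)$. A structure $C$ *lies on* $Y$ if its domain is $Y$ and all its relations are subsets of $Y^\circ$.

Let $D$ be a structure with binary rectangular relations. A *routing* of $D$ in an undirected tree $Z\supseteq D$ assigns a lazy walk $w_{bb'}$ from $b$ to $b'$ to every pair $(b,b')$ that occurs in a relation of $D$. These *routes* must have the same length and satisfy two conditions:

- every $w_{bb}$ is constant;
- routes from different blocks of the same relation do not collide.

Note that a pair occurring in several relations has only one route.

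**Lemma 7.** *Every structure $D$ with binary rectangular relations has a routing in a star.*

*Proof.* Take the star with leaf set $D^2$, and identify $b$ with $(b,b)$. In the first phase, the routes $w_{bb'}$ with $b\neq b'$ go to the leaf $(b,b')$, one at a time. In the second phase they go on to $b'$, again one at a time. Routes that collide in the first phase have the same start, and routes that collide in the second have the same end. So they cannot belong to different blocks of a relation. ∎

## 4 From Structures to Trees

The following theorem is the main tool of the article.

**Theorem 8.** *Let $(C,D)$ be a template such that $C$ lies on $Y$ and $D$ has a routing in $Z$, where $Y$ and $Z$ each have at least one edge. Then one can compute trees $S\to T$, whose underlying graphs are subdivisions of those of $Y$ and $Z$, such that:*

1. *$(S,T)$ simulates $(C,D)$;*
2. *if $(C,D)$ is non-trivial, then $\mathrm{PCSP}(S,T)$ reduces to $\mathrm{PCSP}(C,D)$ in logspace;*
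3. *every digraph with a $\mathrm{Pol}(C,D)$-labelling over $S$ maps to $T$;*
4. *$T$ depends only on $D$ and its routing.*

We first construct trees with colored edges, and then remove the colors.

### 4.1 Two Colored Trees

A *colored graph* is a multigraph whose vertices are divided into a *lower* and an *upper* side. Every edge is directed from the lower to the upper side and carries a set of colors, possibly empty. Homomorphisms preserve sides, and send each edge to an edge with at least the same colors. In a labelling of a colored graph we additionally require that $U_x$ lies on the side of $x$, and that all edges in $U_\varepsilon$ carry the colors of $\varepsilon$.

Let $T_0$ be obtained from $Z$ by subdividing every edge into four edges, with the vertices of $Z$ on the lower side. Let $\delta$ be the diameter of $T_0$. For each $z\in Z$ fix a neighbor $z^+$ in $T_0$.

Prolong every route $w_p$ by waiting for $\delta$ steps at its start and for $2\delta$ steps at its end. Then turn it into a walk $\beta_p$ in $T_0$. A step along an edge of $Z$ becomes four steps along its subdivision, and a waiting step at $z$ becomes $z,z^+,z,z^+,z$. These walks have a common even length $N\ge12\delta$. Call a time $t\in\{0,\dots,N\}$ *early* if $t\le4\delta$, *late* if $t\ge N-4\delta$, and *middle* otherwise. We have:

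- **(R1)** $\beta_{bb'}(t)\in\{b,b^+\}$ if $t$ is early or $b=b'$, and $\beta_{bb'}(t)\in\{b',b'^+\}$ if $t$ is late.
- **(R2)** If $p$ and $q$ lie in different blocks of a relation, then $\beta_p(t)\ne\beta_q(t)$ for all $t$.

For (R2), note that the position at a time $t\not\equiv2\pmod 4$ determines the position at the nearest multiple of four. The position at a time $t\equiv2\pmod4$ determines the current step of the route up to its direction.

Let $S_0$ be obtained from $Y$ by replacing every edge $e=(a,a')$ with a path $a=\alpha_e(0),\dots,\alpha_e(N)=a'$, with the vertices of $Y$ on the lower side. For $e=(a,a)$, let $\alpha_e$ be the walk of length $N$ that alternates between $a$ and a fixed neighbor of $a$.

The colors are the pairs $(R,s)$, where $R$ is a relation symbol and $s\in[N]$. In $S_0$, the color $(R,s)$ is given to the $s$-th edge of $\alpha_e$ for every $e\in R^C$. In $T_0$, it is given to the $s$-th edge of $\beta_p$ for every $p\in R^D$. Let $G_R$ be the path of length $N$ that starts at a lower vertex and whose $s$-th edge has the single color $(R,s)$.

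**Lemma 9.** *Every pair in $R^C$ is the image of the ends of $G_R$ under a homomorphism to $S_0$. Every homomorphism $G_R\to T_0$ sends the ends to a pair in $R^D$.*

*Proof.* The walks $\alpha_e$ prove the first statement. For the second, the image of the $s$-th edge is the $s$-th edge of $\beta_{p_s}$ for some $p_s\in R^D$. Since sides are preserved, $\beta_{p_s}(s)=\beta_{p_{s+1}}(s)$. By (R2), all $p_s$ lie in one block, and this block contains $(\beta_{p_1}(0),\beta_{p_N}(N))$. ∎

### 4.2 The Reverse Reduction

Let $G$ be a colored graph. A *mark* is a triple $m=(\varepsilon,R,s)$ such that the edge $\varepsilon$ has the color $(R,s)$. The *time of $m$ at* an endpoint $x$ of $\varepsilon$ is the member of $\{s-1,s\}$ that is even if $x$ is lower, and odd if $x$ is upper.

We define an instance $G^\flat$ of $\mathrm{PCSP}(C,D)$. For every mark $m=(\varepsilon,R,s)$, take two elements $m^0,m^1$ and the constraint $R(m^0,m^1)$. Now suppose that $m$ has time $t$ at $x$, that $m'$ has time $t'$ at $x'$, and that $r=\mathrm{dist}(x,x')\le\delta$. We make the following identifications.

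- **(I)** If $|t-t'|\le r$ and at least one of $t,t'$ is middle, identify $m^0$ with $m'^0$, and $m^1$ with $m'^1$.
- **(II)** Otherwise, identify $m^i$ with $m'^j$. Here $i=1$ if $t$ is late and $i=0$ if it is not, and $j$ is defined in the same way from $t'$. In addition, identify $m^0$ with $m^1$ if $t$ is middle, and $m'^0$ with $m'^1$ if $t'$ is middle.

We need the classical fact that undirected trees are absolute retracts of bipartite graphs [14], and include its short proof.

**Lemma 10.** *Every partial map $\varphi$ from $G$ to $T_0$ that preserves sides and does not increase distances extends to a map on all of $G$ that preserves sides and adjacency.*

*Proof.* Let $x$ be a vertex outside the domain. Consider the balls of radius $\mathrm{dist}(x,y)$ around $\varphi(y)$, for $y$ in the domain and in the component of $x$. They are pairwise intersecting subtrees, so they have a common vertex. If this vertex is on the wrong side for $x$, then by parity all its neighbors also lie in all the balls. Hence $\varphi$ extends to $x$ with the same properties. A total map with these properties preserves adjacency. ∎

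**Lemma 11.** *If $G^\flat\to D$, then $G\to T_0$.*

*Proof.* Let $g\colon G^\flat\to D$ be a homomorphism, and put $p(m)=(g(m^0),g(m^1))$. If $m$ has time $t$ at $x$ and $m'$ has time $t'$ at $x'$, we claim that
$$\mathrm{dist}\big(\beta_{p(m)}(t),\beta_{p(m')}(t')\big)\le\mathrm{dist}(x,x').$$
This is clear if the right-hand side exceeds $\delta$. In case (I), $p(m)=p(m')$, so the left-hand side is at most $|t-t'|$. In case (II), (R1) puts both vertices in $\{b,b^+\}$ for the same $b$. If $x=x'$, they are on the same side and hence equal. This proves the claim.

So $\varphi(x)=\beta_{p(m)}(t)$ does not depend on $m$, and Lemma 10 extends $\varphi$ to $G$. If $m=(\varepsilon,R,s)$ is a mark, then $\varepsilon$ is sent to the $s$-th edge of $\beta_{p(m)}$. This edge has the color $(R,s)$ because $p(m)\in R^D$. ∎

**Lemma 12.** *Let $(C,D')$ be any template. If $G$ has a $\mathrm{Pol}(C,D')$-labelling over $S_0$, then $G^\flat\to D'$.*

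*Proof.* Let $m=(\varepsilon,R,s)$ be a mark. For each $u\in U_\varepsilon$, choose $e(u)=(e^0(u),e^1(u))\in R^C$ such that $u$ is the $s$-th edge of $\alpha_{e(u)}$. Put $g(m^i)=f_\varepsilon(e^i)$. Then $(g(m^0),g(m^1))\in R^{D'}$, and it remains to check the identifications.

For $\lambda\colon S_0\to C$, write $f_x(\lambda)$ for the value of $f_x$ on the restriction of $\lambda$ to $U_x$. If $m$ has time $t$ at $x$, then $U_x=\{\alpha_{e(u)}(t)\mid u\in U_\varepsilon\}$ and
$$f_x(\lambda)=f_\varepsilon\big(u\mapsto\lambda(\alpha_{e(u)}(t))\big).\tag{1}$$
Let $m,x,t,m',x',t',r$ be as in the definition of $G^\flat$. Following a shortest path from $x$ to $x'$ gives two facts.

- **(a)** Every vertex of $U_x$ is within distance $r$ of a vertex of $U_{x'}$, and vice versa.
- **(b)** If $\lambda$ is constant on the $\delta$-ball around each vertex of $U_x$, then $f_x(\lambda)=f_{x'}(\lambda)$.

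For (b), note that every edge of $S_0$ in a label along the path has both ends in one of these balls. So $\lambda$ takes the same value on its tail and on its head.

*Case (I).* We may assume that $t$ is middle. If $e$ is an edge of $Y$, then the $\delta$-ball around $\alpha_e(t)$ lies on the path $\alpha_e$, at distance more than $3\delta$ from the vertices of $Y$. If $e=(a,a)$, then it lies within distance $\delta+1$ of $a$. So these balls are disjoint for different $e\in Y^\circ$. Moreover, the ball for $e$ contains $\alpha_e(t')$. For $i\in\{0,1\}$, choose $\lambda_i$ with the value $a_i$ on the ball for $(a_0,a_1)$. By (1) and (b),
$$g(m^i)=f_x(\lambda_i)=f_{x'}(\lambda_i)=g(m'^i).$$

*Case (II).* Suppose first that $t$ is middle, so that $|t-t'|>r$. Assume that some $e(u)$ is an edge of $Y$. By (a), some $\alpha_{e'}(t')$ lies within distance $r$ of $\alpha_{e(u)}(t)$. This forces $e'=e(u)$ and $|t-t'|\le r$, a contradiction. Hence $e^0=e^1$, and $g(m^0)=g(m^1)$. The same argument applies to $m'$.

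It follows that, whether or not $t$ is middle, $\alpha_{e(u)}(t)$ is within distance $4\delta$ of $e^i(u)$, for $i$ as in (II). Let $\lambda$ send each vertex of $S_0$ to a nearest vertex of $Y$. Since $N>10\delta$, this map has the constant value $e^i(u)$ on the $\delta$-ball around $\alpha_{e(u)}(t)$. The corresponding statement holds for $m'$. By (1) and (b), $g(m^i)=f_x(\lambda)=f_{x'}(\lambda)=g(m'^j)$. ∎

### 4.3 Removing the Colors

We encode the colors by the oriented paths of Bulín, Delić, Jackson, and Niven [10]. Number the colors $1,\dots,k$ and put $h=k+2$. For $I\subseteq[k]$, the path $Q_I$ leads from level $0$ to level $h$. It passes from level $j$ to level $j+1$ by a zigzag $\bullet\to\bullet\leftarrow\bullet\to\bullet$ if $j\in[k]\setminus I$, and by a single edge otherwise.

Let $W$ be a digraph with a level function into $\{0,\dots,h\}$. Let $I(W)$ be the set of all $j\in[k]$ such that $W$ has a directed path through the levels $j-1,j,j+1,j+2$.

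**Lemma 13.** *There is a level-preserving homomorphism $W\to Q_I$ if and only if $I(W)\subseteq I$.*

*Proof.* Necessity follows from $I(Q_I)=I$. For sufficiency we may ignore isolated vertices. For each $j\in[k]\setminus I$, send the sources on level $j$ and the sinks on level $j+1$ to the two inner vertices of the $j$-th zigzag. Send every other vertex to the unique vertex of its level that is not an inner vertex of a zigzag. An edge can be violated only if it starts on a level $j\in[k]\setminus I$, its tail is not a source, and its head is not a sink. But then $j\in I(W)$. ∎

For a colored graph $G$, let $Q(G)$ be obtained by replacing each edge with a copy of $Q_I$, where $I$ is its set of colors. We define $S=Q(S_0)$. The tree $T$ is $Q(T_0)$ together with a new directed path of $h-1$ edges that starts at a leaf of $T_0$. This leaf is on level $0$, so the new path does not reach level $h$.

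Call a digraph $X$ *admissible* if all its components are balanced and of height at most $h$. For such an $X$ we define a colored graph $X^\sharp$. Discard the components of height less than $h$, and give the others the levels $0,\dots,h$. A *piece* is a component of the subgraph induced on the levels $1,\dots,h-1$, together with the edges that join it to the levels $0$ and $h$ and their endpoints. For each piece $W$, take an edge with the set of colors $I(W)$. Identify its lower end with all vertices of $W$ on level $0$, and its upper end with all vertices of $W$ on level $h$.

**Lemma 14.** *If $X$ is admissible and $X^\sharp\to T_0$, then $X\to T$. If $X$ has an $\mathcal M$-labelling over $S$, then $X$ is admissible and $X^\sharp$ has an $\mathcal M$-labelling over $S_0$.*

*Proof.* For the first statement, map the discarded components to the new directed path. Map each piece, by Lemma 13, into the path that replaces its image in $T_0$. These maps agree on the levels $0$ and $h$.

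Now consider a labelling of $X$. The least level occurring in $U_x$ defines a level function $X\to\{0,\dots,h\}$, and so does the greatest. Hence $X$ is admissible, and in a component of height $h$ the set $U_x$ lies on the level of $x$.

Let $q$ send every edge of $S$, and every vertex on the levels $1,\dots,h-1$, to the edge of $S_0$ from which it comes. The pair $(q(U_z),f_z^q)$ is the same for all edges and inner vertices $z$ of a piece $W$. Use it as the label of the edge $W$ of $X^\sharp$, and label the two ends of this edge by its images under the tail and head maps. The label of the lower end equals $(U_x,f_x)$ for every vertex $x$ of $W$ on level $0$, and similarly for the upper end. So the identifications are respected.

Finally, let $j\in I(W)$, and let $\varepsilon$ be the middle edge of a directed path that witnesses this. Every $u\in U_\varepsilon$ starts on level $j$, its tail is not a source, and its head is not a sink. So $u$ is not part of a zigzag, and $q(u)$ has the color $j$. ∎

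*Proof of Theorem 8.* Statement 4 is clear from the construction. If $X$ has a $\mathrm{Pol}(C,D)$-labelling over $S$, then Lemmas 14 and 12 give $(X^\sharp)^\flat\to D$. Lemmas 11 and 14 then give $X\to T$. This proves statement 3, and also $S\to T$.

For statement 2, send an admissible $X$ to $(X^\sharp)^\flat$, and every other $X$ to a fixed instance that does not map to $D$. If $X\to S$, then $X$ has a $\mathrm{Pol}(C,C)$-labelling, so the output maps to $C$ by Lemmas 14 and 12. If the output maps to $D$, then $X\to T$ as above. Apart from searching for paths of bounded length, the construction needs only connectivity tests in undirected graphs. For admissibility and levels, use the graph on $X\times\{0,\dots,h+1\}$ that joins $(x,i)$ to $(y,i+1)$ for every edge $(x,y)$. So the reduction runs in logspace [18].

For statement 1, let $\phi_R$ be the formula given by the oriented path $Q(G_R)$, with its ends as free variables. By Lemma 13, every homomorphism $G_R\to S_0$ extends to $Q(G_R)\to S$. A homomorphism $Q(G_R)\to T$ preserves levels. Hence it sends each copy of a path $Q_I$ into a single such copy in $Q(T_0)$, and by Lemma 13 it restricts to a homomorphism $G_R\to T_0$. Now Lemma 9 gives a simulation, where $\iota$ is the inclusion and $\kappa$ is any map that fixes $D$. ∎

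## 5 Triads and Polyads

**Theorem 15.** *From a template $(A,B)$ one can compute a triad $S$ and a polyad $T$ with $S\to T$ such that:*

1. *if $(A,B)$ is non-trivial, then $\mathrm{PCSP}(A,B)$ and $\mathrm{PCSP}(S,T)$ are equivalent under logspace many-one reductions;*
2. *there is a minor-preserving map $\mathrm{Pol}(S,T)\to\mathrm{Pol}(A,B)$;*
3. *every digraph with a $\mathrm{Pol}(A,B)$-labelling over $S$ maps to $T$.*

*In particular, $(A,B)$ and $(S,T)$ satisfy the same regular height-one conditions.*

*Proof.* Let $\mathcal M=\mathrm{Pol}(A,B)$, let $A=[l]$, and put $n=l+\max_R|R^A|$. Let $C$ be the structure on $Y_n$ whose relations are the graphs of the seven moves and the unary relations $[k]$ for $k\in[n]$. Let $D$ be the *free structure* [2] with domain $\mathcal M(Y_n)$ and relations
$$P^D=\{(f^{p_0},f^{p_1})\mid f\in\mathcal M(P^C)\},$$
where $p_0,p_1\colon P^C\to Y_n$ are the projections. Every $f\in\mathcal M(U)$ gives the polymorphism $y\mapsto f^y$ of $(C,D)$, for $y\in C^U$. So $C\to D$, and there is a minor-preserving map $\mathcal M\to\mathrm{Pol}(C,D)$.

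Each $P^C$ is the graph of a partial function. If $\sigma$ is a total extension of it, then every pair in $P^D$ has the form $(g,g^\sigma)$. So $P^D$ is the graph of a partial function as well.

We claim that $(C,D)$ simulates $(A,B)$. Let $\iota$ be the inclusion. Fix a map $\nu\colon Y_n\to A$ that is the identity on $A$, and put $\kappa(g)=g(\nu)$. For an $r$-ary symbol $R$, number the tuples of $R^A$ by $[k]$, and let $\pi_i\colon[k]\to A$ give their $i$-th entries. Lemma 4 provides a sequence of moves for each $\pi_i$. Let $\phi_R(x_1,\dots,x_r)$ say that there is some $y$ in the relation $[k]$ from which each $x_i$ is reached by the sequence for $\pi_i$.

In $C$, this formula holds for all tuples of $R^A$. In $D$, the witness $y$ is the minor of some $f\in\mathcal M([k])$ under the inclusion, and then $x_i=f^{\pi_i}$. So $\kappa$ sends $(x_1,\dots,x_r)$ to $(f(\pi_1),\dots,f(\pi_r))\in R^B$. This proves the claim. In particular, $(C,D)$ is non-trivial if $(A,B)$ is.

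Replace the relations for $\mathrm{pop}_i$ and $\mathrm{merge}$ by their converses in both $C$ and $D$. This changes neither the polymorphisms nor the complexity. Now $C$ lies on $Y_n$, and $D$ has a routing in a star by Lemma 7. Theorem 8 yields $S$ and $T$, and statements 1–3 follow from Theorems 1 and 8. The last sentence follows from statement 2 and Lemma 3. ∎

The first consequence can be stated without mentioning promises.

**Corollary 16.** *For every prime $p$ there are a triad $S$ and a polyad $T$ with the following properties. Some finite digraph $H$ with $S\to H\to T$ has a tractable CSP, and every finite digraph $H$ with $S\to H\to T$ pp-constructs $\mathrm{3Lin}_p$.*

*Proof.* Apply Theorem 15 with $A=B=\mathrm{3Lin}_p$, and let $\mathcal M=\mathrm{Pol}(A,A)$. If $S\to H\to T$, then there are minor-preserving maps $\mathrm{Pol}(H,H)\to\mathrm{Pol}(S,T)\to\mathcal M$. For finite structures, such a map implies pp-constructibility [5].

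To find a tractable $H$, take as vertices all pairs $(U,f)$ with $\emptyset\ne U\subseteq S$ and $f\in\mathcal M(U)$. For every nonempty set $W$ of edges of $S$ and every $g\in\mathcal M(W)$, add an edge from the image of $(W,g)$ under the tail map to its image under the head map. The singletons show that $S\to H$. By construction $H$ has an $\mathcal M$-labelling over $S$, so $H\to T$.

Send $(U_0,f_0),\dots,(U_p,f_p)$ to $(U,f_0+\dots+f_p)$, where $U=\bigcup_i U_i$ and each $f_i$ is viewed as a member of $\mathcal M(U)$. This is well defined because $x_0+\dots+x_p$ is a polymorphism of $\mathrm{3Lin}_p$. The same formula for the pairs $(W,g)$ commutes with the tail and head maps, so the operation is a polymorphism of $H$. It is idempotent and symmetric, and hence a wnu. Every finite structure with a wnu polymorphism has a tractable CSP [8, 20]. ∎

**Corollary 17.** *Given a triad $S$ and a polyad $T$ with $S\to T$, it is undecidable whether $(S,T)$ has a wnu polymorphism of some arity at least 3. It is also undecidable whether it has one of every arity at least 3.*

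*Proof.* Larrauri [17, Theorem 1.2] proved that both questions are undecidable for finite templates. The wnu conditions are regular, so Theorem 15 applies. ∎

## 6 A Universal Triad

In Theorem 15 the number of leaves of $T$ depends on the template. We now show that one triad suffices if Turing reductions are allowed.

**Theorem 18.** *There is a triad $T^*$ with the following property. From a template $(A,B)$ one can compute a triad $S\to T^*$ such that $\mathrm{PCSP}(A,B)$ and $\mathrm{PCSP}(S,T^*)$ are equivalent under polynomial-time Turing reductions.*

**Corollary 19.** *There is a triad $S\to T^*$ such that $\mathrm{PCSP}(S,T^*)$ is in P, but $(S,T^*)$ does not have bounded width.*

By Theorem 8, we need a template $(C,D)$ in which $C$ lies on a triad, while $D$ is fixed and has a routing in a triad. The moves of Section 3 keep the signature bounded, but an instance may use them in any order. We therefore add a *clock* that admits only the intended sequences. The values of $D$ that carry the original problem will be needed only where arc consistency cannot tell whether a variable is a pebble or a clock position. A fixed NP-hard gadget ensures that avoiding these values is as hard as finding an exact solution.

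### 6.1 A Fixed Binary Target

Let $F$ be the structure on $\{0,1,2,\bot\}$ with the following relations:

- $R_W=W\cup\{(\bot,\bot)\}$, for every $W\subseteq\{0,1,2\}^2$;
- the unary relation $\mathrm{Start}=\{0,1,2\}$;
- two symbols $\mathrm{Next}$ and $\mathrm{Eq}$, both interpreted as equality.

**Lemma 20.** *From a template $(A,B)$ one can compute a structure $J\to F$, in which $\mathrm{Eq}$ is equality, such that $\mathrm{PCSP}(A,B)$ and $\mathrm{PCSP}(J,F)$ are polynomial-time Turing equivalent.*

*Proof.* Replacing the relations by their product, we may assume that there is one relation $R$, of arity $r$. Assume that $B\subseteq\{0,1,2\}^m$ with $m\geq 1$. Every relation on $\{0,1,2\}$ is pp-definable from binary relations, since already inequality and the singletons are preserved only by projections. So there is a conjunction $\Psi$ of binary constraints on a set of variables $V\supseteq\{v_{ij}\mid i\in[r],j\in[m]\}$ whose solutions, restricted to the $v_{ij}$, are exactly the tuples of $R^B$. By adding trivial constraints we make $\Psi$ connected.

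Form a directed multigraph with nodes $u_1,\dots,u_m$ of *type* $A$ and nodes $v\in V$ of *type* $R^A$. Each edge has a symbol and a map between the types of its ends.

- A constraint $W(v,v')$ of $\Psi$ gives an edge with the symbol $R_W$ and the identity map.
- There is an edge from $v_{ij}$ to $u_j$ with the $i$-th projection and the symbol $R_W$, where $W$ is equality.

Replace every node by a directed path of copies, one for each end of an edge at that node, so that the old edges form a matching. The new edges have the symbol $\mathrm{Next}$ and the identity map. Add a $\mathrm{Start}$ loop at one copy of $u_1$ and an $\mathrm{Eq}$ loop at every copy of every node, again with identity maps. The result is a structure $P$ in the signature of $F$, and all its relations are partial injections.

The elements of $J$ are the pairs $(q,a)$, where $q\in P$ and $a$ belongs to the type of $q$. An edge $(q,q')$ with map $\pi$ puts all pairs $((q,a),(q',\pi(a)))$ into the relation of its symbol. Thus $J\to P$.

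Let $X$ be an instance for $(A,B)$. For every $x\in X$, take copies of the paths of $u_1,\dots,u_m$, including the $\mathrm{Start}$ loop. For every constraint $R(x_1,\dots,x_r)$, take a copy of the part of $P$ that comes from $V$. Attach its edge from $v_{ij}$ to $u_j$ to the path belonging to $x_i$. If $X\to A$, then the result maps to $J$. In a homomorphism to $F$, the value $\bot$ does not occur in any component that contains $\mathrm{Start}$. So for the elements that occur in constraints, the values on their paths spell out a homomorphism to $B$.

Conversely, let $X$ be a connected instance for $(J,F)$. If it has no $\mathrm{Start}$ constraint, then it maps to $\bot$ and we accept. Otherwise it has at most one homomorphism to $P$, which can be found by propagation. If there is none, we reject.

If there is one, we build an instance $X'$ for $(A,B)$. An element mapped to a node of type $A$ gives one variable. An element mapped to a node of type $R^A$ gives $r$ variables, constrained by $R$. The map of each edge of $P$ is an identity or a projection, and for each constraint of $X$ we identify variables accordingly. If $X\to J$, then $X'\to A$.

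Suppose that $X'\to B$. For every tuple of $R^B$, fix a solution of $\Psi$ that extends it. Send an element over $u_j$ to the $j$-th digit of its value. Send an element over $v\in V$ to the value of $v$ in the solution fixed for its tuple. This is a homomorphism $X\to F$. Applied to the components of $J$, the argument also shows that $J\to F$. ∎

### 6.2 The Store and the Clock

Identify $J$ with $[l]$ and $J^2$ with $[l^2]$, and put $n=l^2+l$. For $i=1,2$, let $\sigma_{i,1},\dots,\sigma_{i,s_i}$ be moves on $Y_n$ that compute the projection $\pi_i\colon J^2\to J$, as in Lemma 4. We call $Y_n$ the *store*. The *clock* is the path
$$\tau_{1,s_1},\ \dots,\ \tau_{1,0},\ \tau,\ \tau_{2,0},\ \dots,\ \tau_{2,s_2}.$$
The two edges at $\tau$ point away from $\tau$. The edge between $\tau_{i,t-1}$ and $\tau_{i,t}$ points to $\tau_{i,t}$ if $\sigma_{i,t}$ is a push, and to $\tau_{i,t-1}$ otherwise.

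The triad $Y$ consists of the store, the clock, and two further vertices $y_2,y_3$. There is an edge from one end of the clock to $(1,n)$, and an edge from $y_i$ to $(i,n)$ for $i=2,3$. Let $\rho\colon Y\to\{0,1,2,3\}$ send the store to $0$, the clock to $1$, and $y_i$ to $i$.

The structure $C$ has domain $Y$. The domain of $D$ consists of the nonempty subsets of $\{0,1,2,3\}$ other than $\{0,1\}$, and of the 24 *active* values
$$\Lambda=F^2\uplus F_1\uplus F_2,$$
where $F_1,F_2$ are copies of $F$. Put $\bar\rho(b)=\{0,1\}$ if $b$ is active, and $\bar\rho(b)=b$ otherwise. There are two kinds of relation symbols.

**Control symbols.** For $i\in[3]$, let $\mu_i\colon\{1,2,3\}\to\{0,i\}$ fix $i$ and send the other two elements to $0$. (A similar use of three legs underlies the hard triads of [15, 4].) The *control maps* are $\mu_1,\mu_2,\mu_3$ and the identity maps of $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, and $\{0,1,2,3\}$. The last one is called $\mathrm{id}$. Each control map $\eta$ is a symbol, with
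$$\eta^C=\{(y,y')\in Y^\circ\mid\rho(y)\in\operatorname{dom}\eta,\ \rho(y')=\eta(\rho(y))\},$$
$$\eta^D=\{(b,b')\in D^2\mid\bar\rho(b)\subseteq\operatorname{dom}\eta,\ \bar\rho(b')=\eta(\bar\rho(b))\}.$$

**Machine symbols.** These are given by the following table, where $R$ ranges over the symbols of $F$, $i$ over $\{1,2\}$, and $\sigma$ over the seven moves.

| symbol | in $C$: store part | in $C$: clock part | in $D$ |
|---|---|---|---|
| $\hat R$ | loops on $R^J\subseteq[l^2]$ | $(\tau,\tau)$ | loops on $\{0\}$, on $\{1\}$, and on $R^F\subseteq F^2$ |
| $P_i$ | loops on $[l^2]$ | $(\tau,\tau_{i,0})$ | loops on $\{0\}$ and $\{1\}$, and the graph of the $i$-th projection $F^2\to F_i$ |
| $\sigma$ | graph of $\sigma$ | all $(\tau_{i,t-1},\tau_{i,t})$ with $\sigma_{i,t}=\sigma$ | equality |

The signature and the structure $D$ do not depend on $J$. The map $y\mapsto\{\rho(y)\}$ is a homomorphism $C\to D$. The template is non-trivial, because no nonempty set is contained in all of $\{1,2\},\{1,3\},\{2,3\}$. If the relations for $\mathrm{pop}_i$ and $\mathrm{merge}$ are replaced by their converses, then $C$ lies on $Y$ and $D$ is unchanged.

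**Lemma 21.** *The structure $D$ has a routing in a triad.*

*Proof.* All relations of $D$ are rectangular. Start with an *inner* triad whose legs have 32 edges, and place the active values on its first leg, avoiding the branching vertex. To obtain $Z$, extend the legs as follows:

- leg 1 by the vertex $\{1\}$;
- leg 2 by $\{0\},\{0,2\},\{2\}$, in this order;
- leg 3 by all remaining elements of $D$, ending with $\{3\}$.

Relations that consist of loops need no attention. This leaves $P_1,P_2$, $\mathrm{id}$, and the $\mu_i$.

Route the two projections $F^2\to F_i$ in the inner triad by Lemma 5. They have no pair in common and contain no loops. Route all other pairs of active values along shortest paths. All these routes stay in the inner triad, which contains no non-active value. So the conditions for $P_1,P_2$ hold. They also hold for $\mathrm{id}$, whose blocks are $\Lambda\times\Lambda$ and single loops.

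Let $\{i,j,k\}=\{1,2,3\}$. The blocks of $\mu_i^D$ are the loop at $\{i\}$ and
$$\big\{\{j\},\{k\},\{j,k\}\big\}\times\big\{\{0\}\big\},\qquad\big\{\{i,j\},\{i,k\},\{1,2,3\}\big\}\times\bar\rho^{-1}(\{0,i\}).$$
Apart from the loop, the only pairs that also occur in another relation are $(\{j\},\{0\})$ and $(\{k\},\{0\})$. We use two phases, whose lengths do not depend on $i$.

In the first phase, the routes that start at singletons wait at the three leaves. Apply Lemma 5 to the rest of $Z$, to take $\{j,k\}$ to $\{0\}$ and the three sets of the last block to one element of $\bar\rho^{-1}(\{0,i\})$. If $i=1$, the latter routes then continue along leg 1 to their respective active values.

In the second phase, the routes from singletons to $\{0\}$ follow shortest paths, and all others wait. For $j\ne i$, the path from $\{j\}$ to $\{0\}$ avoids both $\{i\}$ and $\bar\rho^{-1}(\{0,i\})$. So there are no collisions between different blocks, and the shared pairs have the same route in each relation. Finally, make all routes equally long by waiting at their ends. ∎

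### 6.3 The Two Reductions

**Lemma 22.** *$\mathrm{PCSP}(J,F)$ has a polynomial-time many-one reduction to $\mathrm{PCSP}(C,D)$.*

*Proof.* Let $x\sim y$ be the formula given by a path of $2|Y|$ constraints $\mathrm{id}$ with alternating directions. It says that $\rho(x)=\rho(y)$ in $C$, and that $\bar\rho(x)=\bar\rho(y)$ in $D$. Say that a formula *expresses* a partial map $\eta$ on $\{0,1,2,3\}$ if

- in $C$ it says that $\eta(\rho(x))$ is defined and equals $\rho(y)$, and
- in $D$ it says that $\bar\rho(x)\subseteq\operatorname{dom}\eta$ and $\eta(\bar\rho(x))=\bar\rho(y)$.

A control symbol, composed with $\sim$ on both sides, expresses its map. The expressible maps are closed under composition and under inverses of bijections.

The restriction of $\mu_i$ to $\{i,j\}$ is a bijection onto $\{0,i\}$. Composing such bijections and their inverses along
$$\{0,2\}\to\{2,3\}\to\{0,3\}\to\{1,3\}\to\{0,1\}$$
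gives the map $0\mapsto0$, $2\mapsto1$. By symmetry we also obtain $0\mapsto0$, $3\mapsto1$. So for each $i\in[3]$ we can express the characteristic function $\chi_i\colon\{1,2,3\}\to\{0,1\}$ of $i$. Put
$$\psi(x_1,x_2,x_3)=\exists y\ \textstyle\bigwedge_{i=1}^3\chi_i(y,x_i).$$
In $C$, this says that one $x_i$ is in the clock and the other two are in the store. In $D$, it forces each $x_i$ to be $\{0\}$, $\{1\}$, or active. If none is active, then $\bar\rho(y)$ is a singleton, and exactly one $x_i$ equals $\{1\}$.

Let $X$ be an instance for $(J,F)$, and add the constraint $\mathrm{Eq}(x,x)$ for every $x$. Define an instance $\hat X$ with two elements $x_1,x_2$ for each $x\in X$. For every constraint $R(x,y)$, add a new element $u$ with $\hat R(u,u)$. Also add a path with the symbols $P_1,\sigma_{1,1},\dots,\sigma_{1,s_1}$ from $u$ to $x_1$, and a path with the symbols $P_2,\sigma_{2,1},\dots,\sigma_{2,s_2}$ from $u$ to $y_2$. The table shows that:

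- $\hat X$ always maps into the clock;
- if $X\to J$, then $\hat X$ maps into the store;
- a homomorphism $\hat X\to D$ with only active values gives $X\to F$.

Every Boolean relation is pp-definable from the 1-in-3 relation [19]. Encode $J$ in binary and replace each constraint of $X$ by a fixed gadget. This gives an instance $\Phi$ of positive 1-in-3-SAT that is satisfiable if and only if $X\to J$. The output of the reduction contains $\psi$ for every clause of $\Phi$. For every variable $z$ occurring in $\Phi$, it also contains a separate copy of $\hat X$, all of whose elements are joined to $z$ by $\sim$.

Suppose that $X\to J$, and take a solution of $\Phi$. Send the true variables and their copies of $\hat X$ into the clock, and the false ones and their copies into the store. This extends to a homomorphism to $C$.

Conversely, take a homomorphism from the output to $D$. If some variable $z$ of $\Phi$ is active, then so is its whole copy of $\hat X$, and $X\to F$. Otherwise we have a solution of $\Phi$, and $X\to J\to F$. ∎

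**Lemma 23.** *$\mathrm{PCSP}(C,D)$ has a polynomial-time Turing reduction to $\mathrm{PCSP}(J,F)$.*

*Proof.* Let $X$ be an instance. Its machine constraints, with the elements that occur in them, split into connected *machine components*. A homomorphism to $C$ sends each of these entirely into the store or entirely into the clock. Call a machine component *anchored* if it contains a constraint $\hat R$ or $P_i$.

Start with the lists $L(x)=Y$, and treat each anchored component $W$ as follows. On the clock, all machine relations are partial injections, and $\hat R$ and $P_i$ consist of one pair each. So $W$ has at most one homomorphism $\gamma$ into the clock, and propagation finds it. If there is none, delete the clock from the lists of $W$.

If $\gamma$ exists, build an instance $W'$ for $(J,F)$. An element $x$ gives two variables $x_1,x_2$ if $\gamma(x)=\tau$, and one variable $x_i$ if $\gamma(x)=\tau_{i,t}$. For a constraint $\hat R(x,y)$, identify $x_1$ with $y_1$ and $x_2$ with $y_2$, and impose $R(x_1,x_2)$. For any other machine constraint on $(x,y)$ we have $\gamma(y)=\tau_{i,t}$ for some $i,t$, and we identify $x_i$ with $y_i$. This instance has two properties.

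*If $W$ has a homomorphism $g$ into the store, then $W'\to J$.* If $\gamma(x)=\tau$, then $x$ occurs in a constraint $\hat R$ or $P_i$, so $g(x)\in[l^2]$. In this case send $x_i$ to $\pi_i(g(x))$. If $\gamma(x)=\tau_{i,t}$, apply the remaining moves $\sigma_{i,t+1},\dots,\sigma_{i,s_i}$ to $g(x)$. Send $x_i$ to the result if it is defined and lies in $J$, and to a fixed element of $J$ otherwise. This respects all identifications and constraints.

*If $W'\to F$, then $W$ has a homomorphism to $D$ with only active values.* Send $x$ to the pair of values of $x_1,x_2$ in $F^2$, or to the value of $x_i$ in $F_i$, respectively.

Ask the oracle about $W'$. If it rejects, then $W'\not\to J$, and we delete the store from the lists of $W$. After treating all anchored components, run arc consistency on $X$ with respect to $C$. Accept if no list becomes empty. No value used by a homomorphism $X\to C$ is ever deleted, so we accept if $X\to C$.

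Suppose that we accept, and put $U_x=\rho(L(x))$. By arc consistency, a control constraint $\eta(x,y)$ gives $U_x\subseteq\operatorname{dom}\eta$ and $U_y=\eta(U_x)$. A machine constraint on $(x,y)$ gives $U_x=U_y\subseteq\{0,1\}$. Define $g\colon X\to D$ as follows.

- If $U_x\ne\{0,1\}$, put $g(x)=U_x$.
- If $U_x=\{0,1\}$ on an anchored component $W$, then neither deletion was made. So the oracle accepted $W'$, and $W'\to F$. Use the resulting active values on $W$.
- Give all remaining elements one fixed active value.

The control constraints hold because $\bar\rho(g(x))=U_x$. On a machine component with $U_x=\{0\}$ or $U_x=\{1\}$, the constraints hold because all machine relations of $D$ have loops there. On the other anchored components they hold by construction. All remaining machine constraints have a move as their symbol, and so are equalities in $D$. Hence $X\to D$. ∎

*Proof of Theorem 18.* By Lemmas 20, 22, and 23, $\mathrm{PCSP}(A,B)$ is equivalent to $\mathrm{PCSP}(C,D)$. Apply Theorem 8 to $(C,D)$, with the routing from Lemma 21. Both resulting trees are triads. The second one does not depend on $(A,B)$, and we call it $T^*$. ∎

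*Proof of Corollary 19.* Apply Theorem 18 with $A=B=\mathrm{3Lin}_2$. Then $\mathrm{PCSP}(S,T^*)$ is in P. Let $X\mapsto X^*$ be the reduction from $\mathrm{CSP}(A)$ obtained from Lemmas 20 and 22 and Theorem 8(1).

Each of its steps replaces elements and constraints by fixed gadgets, except that Lemma 22 takes a copy of $\hat X$ for each variable $z$ of $\Phi$. In the homomorphism constructed there, the value of an element of this copy depends only on the truth value of $z$ and on the values on one constraint of the input. So there is a constant $d$ with the following properties. In the homomorphism $X^*\to S$ constructed from $g\colon X\to A$, the value of each vertex $v$ is a function of the restriction of $g$ to a set $X_v$ of size at most $d$. Moreover, an edge $(v,v')$ is preserved as soon as $g$ is a partial homomorphism on a certain set of size at most $d$ that contains $X_v\cup X_{v'}$.

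Consequently, the partial maps induced by a $d(k+1)$-strategy from $X$ to $A$ on sets of at most $k$ vertices form a $k$-strategy from $X^*$ to $S$. Since $\mathrm{3Lin}_2$ does not have bounded width [12], for every $k$ there is an instance $X\not\to A$ with a $d(k+1)$-strategy. Then $X^*$ has a $k$-strategy to $S$, but $X^*\not\to T^*$. ∎

## 7 Open Problems and Future Work

Call a tree $T$ *universal* if from every template one can compute a tree $S\to T$ such that $\mathrm{PCSP}(S,T)$ is polynomial-time Turing equivalent to the given problem. We made no attempt to keep $T^*$ small. A universal tree has an NP-hard CSP, so by [6] it has at least 20 vertices unless $\mathrm P=\mathrm{NP}$.

**Question 1.** What is the smallest universal tree? Are the NP-hard trees with 20 vertices universal?

The oracle in Lemma 23 is used once for each anchored component, and we do not see how to combine these queries.

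**Question 2.** Does Theorem 18 hold for logspace many-one reductions and non-trivial templates? Can the polyad in Theorem 15 be replaced by a triad?

Section 4.2 relies on the tree $S_0$ being much longer than $T_0$. This is the part of the construction that has no analogue for a single tree.

**Question 3.** For which natural classes of pairs of trees $S\to T$ does every template either have bounded width or give an NP-hard problem? Is this true when $S$ is a subtree of $T$?
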